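# The Minimum Number of Control Updates for Finite-Horizon Consensus of Fractional-Order Integrators

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many input updates are needed to bring Caputo integrator agents of order $\alpha\in(0,1)$ within relative disagreement $\varepsilon$ by a deadline $\tau$, and to keep them there until $(1+H)\tau$. Let $A=\sqrt H$ and $B=\varepsilon^{-1/(1+\alpha)}$. For $H\ge1$, small $\varepsilon$ and unconstrained amplitudes, the answer is of order $\min(A,B)(1+|\log(A/B)|)$, and the leading constant is found when $B/A\to\infty$.

Under periodic sampling, with $q$ samples before the deadline and fixed $H\ge1$, the best error is $e^{-q\Phi(H)+O(\log q)}$ with $\Phi$ explicit. The memory-cancelling controller of Li, Wen and Liu leaves an error of order at least $q^{-1-\alpha}$. The improvement requires a large transient, and the sharp exponent of this trade-off is also obtained.

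The lower bounds hold for all piecewise constant inputs. For $N$ agents on a strongly connected balanced digraph, linear distributed controllers match them with at most $N$ extra updates, given exact measurements and the Laplacian spectrum.

## 1 Introduction

A digital controller changes its output only at isolated instants, and the number of these updates is a basic measure of its cost. Ordinary integrators that have reached agreement need no further updates. Fractional-order integrators drift back to their initial values when the input is removed, so keeping an agreement also has a cost.

Consensus of fractional-order agents was studied in [2], and sampled-data protocols followed, for instance in [3]. Li, Wen and Liu [1] observed that such analyses restart the fractional equation at every sample and thereby discard its memory. They kept the memory and cancelled it with a weighted sum of all earlier inputs, so that the sampled states obey an ordinary consensus iteration. Their controller keeps updating at every sample, and the cancellation is exact only at the sampling instants. Sopasakis [4] has since given numerical enclosures of the trajectories between samples.

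Some limitations are known. Fractional-in-time linear systems cannot be steered to rest and left there uncontrolled [5]. Nontrivial solutions of Lipschitz Caputo equations cannot decay faster than $t^{-\alpha}$ [6]. In the other direction, Bucur [7] showed that functions with zero Caputo derivative and a suitable past approximate any smooth function on an interval. Rüland and Salo [8] bounded the amplitude needed in an analogous problem for the fractional Laplacian. The idea of preparing the past comes from that line of work. To our knowledge, the necessary number of updates has not been determined.

We ask how far the controller of [1] can be improved on a prescribed time window if the memory is used instead of cancelled. For the integrator agents of [1], the answers are as follows.

1. With free update times and amplitudes, the minimum number of updates is found up to constant factors, uniformly in $H\ge1$ and small $\varepsilon$. It grows like $\log(1/\varepsilon)$ on a fixed window and like $\varepsilon^{-1/(1+\alpha)}\log H$ on very long windows. The transition is at $H\approx\varepsilon^{-2/(1+\alpha)}$.
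2. With the periodic sampling of [1], the error on a fixed window can be exponentially small in the number of samples, although the inputs stay constant throughout the window. The best exponent is found exactly.
3. On a fixed window, with $n$ updates and a large overshoot bound $M$ satisfying $\log M=o(n)$, the best error is $n^{-1-\alpha}M^{-\kappa+o(1)}$, with $\kappa$ explicit.

The proofs encode the input history by a rational function whose poles are the update instants. We then use classical tools: Chebyshev–Markov fractions [9], logarithmic potentials [10], clustered poles in the manner of Newman [11], and the finite-time recovery of the average due to Sundaram and Hadjicostis [12].

Section 2 sets up the encoding and the problem. Section 3 constructs the controllers and proves their optimality. Section 4 evaluates the formulas for the network of [1], and Section 5 concludes.

## 2 Preliminaries and Problem Formulation

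### 2.1 Preliminaries

*Notations:* Write $z_+=\max(z,0)$, $\log_+z=(\log z)_+$ and
$$g(z)=2\operatorname{arsinh}\sqrt z .$$
Then $g(z)\le2\sqrt z$ for $z\ge0$, and $g(z)\ge\sqrt z$ for $0\le z\le1$. Concavity of $\operatorname{arsinh}$ gives $g(\theta^2z)\le\theta g(z)$ for $\theta\ge1$. Positive constants $c,C$ depend only on $\alpha$ unless stated otherwise.

*Definition 1 [13]:* For $0<\alpha<1$, the solution of the Caputo equation ${}^C_0\mathcal D_t^\alpha x=u$ is
$$x(t)=x(0)+\frac1{\Gamma(\alpha)}\int_0^t(t-\sigma)^{\alpha-1}u(\sigma)\,d\sigma. \tag{1}$$
Thus a unit jump of $u$ at $t'$ adds $(t-t')_+^\alpha/\Gamma(1+\alpha)$ to $x$.

*Definition 2:* Fix $H>0$. A *profile* is a real function on $[-1,H]$ given by finite sums
$$e(s)=1+\sum_{k=1}^r b_k\Big(1+\frac s{a_k}\Big)_+^\alpha+\sum_j d_j(s-s_j)_+^\alpha, \tag{2}$$
with distinct $a_k\in(0,1]$ and distinct $s_j\in[0,H)$. The points $-a_k$ are its *early knots* and the points $s_j$ are its *late knots*. Its *error* is $\max_{[0,H]}|e|$ and its *overshoot* is $\max_{[-1,0]}|e|$. Its *symbol* is
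$$R(s)=1+\sum_{k=1}^r\frac{b_ka_k}{s+a_k}.$$
We write $e_0$ for (2) without the late terms. By partial fractions, any real monic polynomial of degree $r$ divided by $\prod_k(s+a_k)$ is a symbol.

*Lemma 1 (see [10]):* Let $d\mu_S=ds/(\pi\sqrt{s(S-s)})$ on $[0,S]$.

1) For $z\in\mathbb C$, $\int\log|s-z|\,d\mu_S(s)\ge\log(S/4)$. For $z=-a<0$, the integral equals $\log(S/4)+g(a/S)$.

2) For $0<\rho<S$, let $E_\rho\subset\mathbb C$ be the closed $\rho$-neighborhood of $[-1,0]$. Let $\nu$ be the harmonic measure at $\infty$ of the complement of $E_\rho\cup[0,S]$ in the Riemann sphere, and put $\Omega(S,\rho)=\nu(E_\rho)$. Then $\nu\le\mu_S$ on $(\rho,S]$, $\Omega$ is nonincreasing in $S$, and
$$\lim_{\rho\to0}\Omega(S,\rho)=\frac2\pi\arcsin\frac1{\sqrt{1+S}}.$$
If $R$ is holomorphic near the closure of that complement, then $\log|R(\infty)|\le\int\log|R|\,d\nu$.

These facts are standard. For the limit, note that $\Omega$ is the probability that Brownian motion from $\infty$, stopped on $[0,S]$, meets $E_\rho$. It decreases to the probability of meeting $[-1,0]$, which is the arcsine measure of $[-1,0]$ in $[-1,S]$.

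The next identities are instances of Euler's integral. They connect a profile to its symbol.

*Lemma 2:* Let $e$ be a profile with symbol $R$.

1) On $(0,H)$, away from the late knots, $F(s)=\int_0^s(s-\sigma)^{-\alpha}e(\sigma)\,d\sigma$ satisfies
$$F''(s)=-\alpha s^{-1-\alpha}R(s). \tag{3}$$

2) If $R(0)=0$, then for $s\ge0$,
$$e_0(s)=-\frac{\sin\pi\alpha}{\pi}\int_0^s(s-\sigma)^\alpha\sigma^{-1-\alpha}R(\sigma)\,d\sigma. \tag{4}$$

3) For $s\in\mathbb C\setminus[-1,0]$,
$$R(s)=1+\frac{1+\alpha}s\int_0^1\big(e(-y)-1\big)\Big(1+\frac ys\Big)^{-2-\alpha}dy. \tag{5}$$

*Proof:* 1) The constant $1$ contributes $s^{1-\alpha}/(1-\alpha)$ to $F$, and a late term contributes a multiple of $(s-s_j)_+$. Substituting $s-\sigma=(s+a)y$ shows that $(1+s/a)^\alpha$ contributes $a^{-\alpha}(s+a)J(z)$, where
$$z=\frac s{s+a},\qquad J(z)=\int_0^z y^{-\alpha}(1-y)^\alpha dy.$$
The second derivative of this contribution is $a^{2-\alpha}(s+a)^{-3}J''(z)=-\alpha s^{-1-\alpha}a/(s+a)$.

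2) Here $\sum b_k=-1$. Hence $R(\sigma)=-\sum b_k\sigma/(\sigma+a_k)$ and $e_0(s)=\sum b_k[(1+s/a_k)^\alpha-1]$. With $z=1+s/a$ and $\sigma=s/(1+y)$,
$$\int_0^s\frac{(s-\sigma)^\alpha\sigma^{-\alpha}}{\sigma+a}\,d\sigma=\int_0^\infty y^{\alpha-1}\Big(\frac z{z+y}-\frac1{1+y}\Big)dy=\frac{\pi(z^\alpha-1)}{\sin\pi\alpha}.$$
Summing over $k$ gives (4).

3) For $s>0$, differentiating $\big(\frac{a-y}{s+y}\big)^{1+\alpha}$ in $y$ shows that
$$(1+\alpha)s^{1+\alpha}\int_0^a(1-y/a)^\alpha(s+y)^{-2-\alpha}dy=\frac a{s+a}.$$
Sum over $k$ and continue analytically. ∎

*Lemma 3 (Chebyshev–Markov fractions, cf. [9]):* For $a_1,\dots,a_r\in(0,1]$, put
$$w_k=\sqrt{\frac{a_k}{a_k+H}},\qquad \Sigma=\sum_k g(a_k/H),\qquad \Pi(w)=\prod_k\frac{w+w_k}{w-w_k}.$$
With $w^2=s/(s-H)$, define
$$Q(s)=\frac{\Pi(w)+\Pi(-w)}{2\cosh\Sigma},\qquad \tilde Q(s)=w\,\frac{\Pi(w)-\Pi(-w)}{2\sinh\Sigma}.$$
Each is a real monic polynomial of degree $r$ divided by $\prod_k(s+a_k)$. On $[0,H]$,
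$$|Q(s)|\le2e^{-\Sigma},\qquad |\tilde Q(s)|\le\frac{2\sum_k w_k^{-1}}{\sinh\Sigma}\cdot\frac sH. \tag{6}$$
If the $a_k$ are distinct, the symbol $\tilde Q$ has coefficients
$$b_k=-\frac{2w_k(1+a_k/H)}{\sinh\Sigma}\prod_{j\ne k}\frac{w_k+w_j}{w_k-w_j}. \tag{7}$$

*Proof:* Both functions are polynomials of degree at most $r$ in $w^2$, divided by $\prod(w^2-w_k^2)$. Also
$$w^2-w_k^2=\frac{H(s+a_k)}{(s-H)(a_k+H)}.$$
Since $g(a_k/H)=2\operatorname{artanh}w_k$, we have $\Pi(\pm1)=e^{\pm\Sigma}$. Both functions therefore equal $1$ at $s=\infty$ and have the stated form.

For $0\le s<H$, write $w=iy$ with $y\ge0$ and $y^2/(1+y^2)=s/H$. The factors of $\Pi$ are then numbers $e^{i\phi_k}$ with $|\sin\phi_k|=2yw_k/(y^2+w_k^2)$. This gives the bound on $Q$, and
$$|\tilde Q|\sinh\Sigma=y\Big|\sin\sum_k\phi_k\Big|\le\sum_k\frac{2w_ky^2}{y^2+w_k^2}\le\sum_k\frac2{w_k}\cdot\frac{y^2}{1+y^2}.$$
Formula (7) follows by taking the residue at $w=w_k$, where $w\,ds/dw=-2a_k(1+a_k/H)$. ∎

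### 2.2 Problem Formulation

As in [1], consider $N\ge2$ scalar agents
$${}^C_0\mathcal D_t^\alpha x_i(t)=u_i(t),\qquad i=1,\dots,N.$$
An input $u=(u_1,\dots,u_N)$ is *admissible* if it is right-continuous and piecewise constant, with finitely many jumps in bounded intervals. Set $u=0$ for $t<0$. An *update* is an instant at which some component jumps.

Let $\Delta(t)=\max_ix_i(t)-\min_ix_i(t)$ and suppose $\Delta(0)>0$. Given a deadline $\tau>0$, the *error* and the *overshoot* of an input are, respectively,
$$\max_{\tau\le t\le(1+H)\tau}\frac{\Delta(t)}{\Delta(0)},\qquad \max_{0\le t\le\tau}\frac{\Delta(t)}{\Delta(0)}.$$
Updates are counted on $[0,(1+H)\tau)$.

Agent $i$ has neighbors $\mathcal N_i$ and can sample $(\mathcal Lx)_i=\sum_{j\in\mathcal N_i}(x_i-x_j)$. In a *distributed controller*, each value of $u_i$ is a linear function of the samples that agent $i$ has taken so far. The coefficients and the schedule may depend on the graph and the specifications, but not on $x(0)$.

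*Assumption 1:* The communication digraph is balanced and strongly connected. Its Laplacian spectrum and the order $\alpha$ are known, and measurements are exact.

Let $n_*$ be the least number of updates of an admissible input with error at most $\varepsilon$, for a given $x(0)$. Let $n_d$ be the least number with which one distributed controller achieves this for every $x(0)$. Clearly $n_*\le n_d$. The objective is to determine both.

*Remark 1:* Assumption 1 is used only in the constructions. The lower bounds also cover centralized, nonlinear, asynchronous and event-triggered controllers that hold their inputs between updates.

## 3 Distributed Controller Design and Optimality Analysis

### 3.1 Distributed Controller Design

The design first chooses a symbol that is small on $[0,H]$. Late knots then reduce the error further. Finally, the network reproduces the resulting profile.

*Lemma 4:* Let $\delta,D>0$, and let a symbol satisfy $|R(s)|\le\delta\min(1,s/D)$ on $[0,H]$.

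1) Without late knots, $|e_0(s)|\le\alpha\delta s/D$ on $[0,H]$.

2) For every integer $m\ge1$, one can add at most $m+1+m\log_+(H/D)$ late knots so that the error is at most $C\delta m^{-1-\alpha}$.

*Proof:* Part 1 follows from (4) and $\int_0^s(s-\sigma)^\alpha\sigma^{-\alpha}d\sigma=\pi\alpha s/\sin\pi\alpha$.

For part 2, write (4) as $e_0(s)=\int K_s\,p\,d\sigma$, where $K_s(\sigma)=(s-\sigma)_+^\alpha$ and $p$ is set to zero beyond $H$. Then $|p(\sigma)|\le\delta\sigma^{-1-\alpha}\min(1,\sigma/D)$.

*Step 1 (the mesh):* Let
$$\sigma_j=D(j/m)^{1+\alpha}\quad(0\le j\le m),\qquad \sigma_j=De^{(1+\alpha)(j-m)/m}\quad(j\ge m).$$
At most $m+1+m\log_+(H/D)$ nodes lie in $[0,H)$. The sequence is convex, so the lengths $\ell_j$ of the cells $I_j=[\sigma_j,\sigma_{j+1}]$ are nondecreasing.

For $j<m$ we have
$$\ell_j\le(1+\alpha)D(j+1)^\alpha m^{-1-\alpha},\qquad \int_{I_j}|p|\le\frac{\delta\,\ell_j\,\sigma_{j+1}^{-\alpha}}{(1-\alpha)D}.$$
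The second bound holds because the mean of $\sigma^{-\alpha}$ on $I_j$ is at most its mean on $[0,\sigma_{j+1}]$. For $j\ge m$ we have $\ell_j\le7\sigma_j/m$ and $\int_{I_j}|p|\le\delta\ell_j\sigma_j^{-1-\alpha}$. In both cases,
$$\ell_j^\alpha\int_{I_j}|p|\le C\delta m^{-1-\alpha}. \tag{8}$$

*Step 2 (the coefficients):* Let $\chi_j$ be the hat functions of the mesh. Place a late knot at each $\sigma_j<H$, with $d_j=-\int p\chi_j$. Then, for $s\in[0,H]$,
$$e(s)=\int(K_s-\bar K_s)\,p\,d\sigma,$$
where $\bar K_s$ is the piecewise linear interpolant of $K_s$.

Suppose $s\in I_i$. The integrand vanishes on $I_j$ for $j>i$. On every cell, $|K_s-\bar K_s|\le\ell_j^\alpha$. For $j\le i-2$, the distance from $s$ to $I_j$ is at least $(i-1-j)\ell_j$, so on $I_j$,
$$|K_s-\bar K_s|\le\ell_j^2\max_{I_j}|K_s''|\le\ell_j^\alpha(i-1-j)^{\alpha-2}.$$
Since $\sum_{l\ge1}l^{\alpha-2}<\infty$, the claim follows from (8). ∎

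For the implementation we use the law of [1]. With $t_k=kh$, it applies on $[t_k,t_{k+1})$ the input
$$u(t_k)=-\gamma\mathcal Lx(t_k)-\sum_{l=1}^k\big[(l+1)^\alpha-2l^\alpha+(l-1)^\alpha\big]u(t_{k-l}). \tag{9}$$
As shown in [1], substitution into (1) gives $x(t_{k+1})=Px(t_k)$, where $P=I-\gamma h^\alpha\mathcal L/\Gamma(1+\alpha)$.

*Lemma 5:* Let $e$ be a profile, let $\eta>0$, and let $h>0$ satisfy $(N-1)h\le\tau(1-\max_k a_k)$. Under Assumption 1, there is a distributed controller whose error and overshoot exceed those of $e$ by at most $\eta$. It updates only at $0,h,\dots,(N-1)h$ and at the times $\tau(1+s)$ with $s$ a knot of $e$.

*Proof:* Apply (9) on $[0,t_{N-1})$. Agent $i$ records $(\mathcal LP^kx(0))_i$ for $0\le k\le N-2$.

Zero is a simple eigenvalue of $\mathcal L$, with left and right eigenvector $\mathbf 1$. Write the characteristic polynomial as $z\psi(z)$. The Cayley–Hamilton theorem gives $\psi(\mathcal L)/\psi(0)=\mathbf 1\mathbf 1^{\mathrm T}/N$. Hence $I-\mathbf 1\mathbf 1^{\mathrm T}/N$ is $\mathcal L$ times a polynomial in $\mathcal L$ of degree $N-2$. Rewriting that polynomial in $P$ gives
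$$I-\frac{\mathbf 1\mathbf 1^{\mathrm T}}N=\sum_{k=0}^{N-2}\theta_k\mathcal LP^k$$
with known numbers $\theta_k$. In the manner of [12], agent $i$ thus obtains $\xi_i=x_i(0)-\bar x$, where $\bar x$ is the initial average.

Let $v$ be the scalar step input whose response from the initial value $1$ is $e(t/\tau-1)$. It vanishes before $t_{N-1}$. From $t_{N-1}$ on, apply $u_i=\xi_iv$. Then
$$x_i(t)=\bar x+\xi_i\,e(t/\tau-1)+\zeta_i(t),$$
where $\zeta_i$ is the response to the inputs on $[0,t_{N-1})$ alone.

As $\gamma\to0$, those inputs are $O(\gamma)\Delta(0)$, uniformly in $x(0)$. By (1), $\sup_t|\zeta_i(t)|$ is at most their maximum modulus times $t_{N-1}^\alpha/\Gamma(1+\alpha)$. A small $\gamma>0$ therefore proves the lemma. ∎

*Remark 2:* The inputs sum to zero, so the average is preserved at all times. The controller is designed for a given window. It may use large gains, and no robustness to noise is claimed.

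### 3.2 Optimality Analysis

Given an admissible input, choose $i,j$ with $x_i(0)-x_j(0)=\Delta(0)$. By (1),
$$e(s)=\frac{x_i(\tau(1+s))-x_j(\tau(1+s))}{\Delta(0)}$$
is a profile whose knots come from updates. Its error and overshoot are at most those of the input. It is therefore enough to prove lower bounds for profiles, and all of them follow from the next lemma.

*Lemma 6:* Let a profile have at most $n$ knots, $n\ge1$, and error at most $\varepsilon$, $\varepsilon>0$. For $0<S<H$, put
$$\lambda=4\Big(1+\frac n{\log(H/S)}\Big),\qquad \delta=\frac{16\,\varepsilon\lambda^{1+\alpha}}{\alpha(1-\alpha)}.$$
Then some $S'\in[S,H]$ satisfies
$$\int\log_+\frac{|R|}\delta\,d\mu_{S'}\le6. \tag{10}$$
Moreover,
$$\varepsilon\ge c\Big(1+\frac n{\log(H/S)}\Big)^{-1-\alpha}\exp\Big(-\sum_{k=1}^rg(a_k/S)\Big). \tag{11}$$

*Proof:*

*Step 1 (a pointwise bound):* Let $\varphi(s)=s^{-1-\alpha}R(s)$, and write $R=P_1/P_2$ with $P_1,P_2$ monic of degree $r$. The positive zeros of $\varphi'$ are zeros of
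$$s(P_1'P_2-P_1P_2')-(1+\alpha)P_1P_2,$$
which has degree exactly $2r$. Let $Z$ consist of $0$, $H$, the late knots, and the zeros of $\varphi\varphi'$ in $(0,H)$. It has at most $3n+1\le4n$ nonzero points.

For $0\le\sigma\le\sigma+\ell\le H$, the definition of $F$ gives
$$|F(\sigma+\ell)-F(\sigma)|\le\frac{\varepsilon\,[2\ell^{1-\alpha}+\sigma^{1-\alpha}-(\sigma+\ell)^{1-\alpha}]}{1-\alpha}\le\frac{2\varepsilon\ell^{1-\alpha}}{1-\alpha}. \tag{12}$$

Take $s\in[0,H]\setminus Z$ and $\ell=\operatorname{dist}(s,Z)/2$. On $(s-2\ell,s+2\ell)$, the function $\varphi$ is monotone and has one sign. Hence $|\varphi|\ge|\varphi(s)|$ on one half of this interval.

By (3), the second difference of $F$ with step $\ell$ across that half has modulus at least $\alpha|\varphi(s)|\ell^2$. By (12), its modulus is at most $4\varepsilon\ell^{1-\alpha}/(1-\alpha)$. Therefore
$$|R(s)|\le\frac{16\,\varepsilon}{\alpha(1-\alpha)}W(s)^{1+\alpha},\qquad W(s)=\frac s{\operatorname{dist}(s,Z)}. \tag{13}$$

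*Step 2 (averaging over scales):* Choose $\log S'$ uniformly in $[\log S,\log H]$. Independently choose $Y$ with law $\mu_1$, and put $X=S'Y$. Given $S'$, the law of $X$ is $\mu_{S'}$. Unconditionally, $\log X$ has density at most $1/\log(H/S)$.

If $W(s)>y\ge2$, some nonzero $z\in Z$ satisfies $|z/s-1|<1/y$. For each $z$, this confines $\log s$ to an interval of length $\log\frac{y+1}{y-1}\le3/y$. Thus $\Pr(W(X)>y)\le3\lambda/y$, and
$$\mathbb E\log_+\frac{W(X)}\lambda=\int_\lambda^\infty\Pr(W(X)>y)\frac{dy}y\le3.$$
By (13), $\mathbb E\log_+(|R(X)|/\delta)\le3(1+\alpha)$. So (10) holds for some $S'$.

*Step 3 (the poles):* Apply Lemma 1(1) to every root of $P_1$ and of $P_2$. The terms $\log(S'/4)$ cancel, and
$$\log\delta+6\ge\int\log|R|\,d\mu_{S'}\ge-\sum_kg(a_k/S')\ge-\sum_kg(a_k/S).$$
This is (11). ∎

We can now state the main result.

***Theorem 1:*** *Let $H\ge1$, $A=\sqrt H$, $B=\varepsilon^{-1/(1+\alpha)}$ and*
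$$\Psi=\min(A,B)\,\big(1+|\log(A/B)|\big).$$
*There are $c,C>0$ and $\varepsilon_0\in(0,1)$, depending only on $\alpha$, such that under Assumption 1, for all $0<\varepsilon\le\varepsilon_0$ and all $x(0)$ with $\Delta(0)>0$,*
$$c\Psi\le n_*\le n_d\le C\Psi+N. \tag{14}$$
*For fixed $\alpha$ and $N$, as $B/A\to\infty$, both $n_*$ and $n_d$ equal*
$$(1+o(1))\,\frac{\log(1/\varepsilon)-\frac{1+\alpha}2\log H}{2\operatorname{arsinh}(H^{-1/2})}, \tag{15}$$
*uniformly in $H\ge1$.*

*Proof:* The fraction in (15) equals $(1+\alpha)\log(B/A)/g(1/H)$, and $1/A\le g(1/H)\le2/A$.

*Step 1 (lower bound in (14)):* Suppose $n$ updates achieve error $\varepsilon<1$. Then $n\ge1$. Since $g(a_k/S)\le2/\sqrt S$, inequality (11) gives
$$c_1B\le\Big(1+\frac n{\log(H/S)}\Big)e^{2n/\sqrt S}\qquad(0<S<H). \tag{16}$$

If $B\ge A$, take $S=H/4$ and put $y=n/A$. Then $c_1B/A\le2ye^{4y}$. This implies $y\ge c$, and then
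$$1+\log(B/A)\le1+\log(2/c_1)+5y\le Cy.$$
Hence $n\ge c\Psi$.

If $B<A$ and $n\ge\sqrt{AB}/2$, the inequality $\sqrt z\ge1+\frac12\log z$ gives $n\ge\Psi/4$.

If $B<A$ and $n<\sqrt{AB}/2$, take $S=AB/4$ in (16). We obtain
$$c_1B\le e^2\Big(1+\frac n{1+\log(A/B)}\Big).$$
Choose $\varepsilon_0$ so that $c_1B\ge2e^2$. Then again $n\ge c\Psi$.

*Step 2 (lower bound in (15)):* Fix $\theta>1$, take $S=H/\theta^2$, and put $y=ng(1/H)\ge n/A$. Since $g(a_k/S)\le\theta g(1/H)$, inequality (11) gives
$$(B/A)^{1+\alpha}\le C_\theta\,y^{1+\alpha}e^{\theta y}.$$
Thus $y\ge(1-o(1))(1+\alpha)\theta^{-1}\log(B/A)$ as $B/A\to\infty$. Let $\theta\downarrow1$.

*Step 3 (a family of profiles):* Fix integers $m\ge1$ and $l\ge0$. With $s=\cot^2\vartheta$, consider the Fejér-type factor
$$G(s)=\cos^2\vartheta\,\Big(\frac{\sin m\vartheta}{m\sin\vartheta}\Big)^2.$$
It is a polynomial of degree $m$ in $\sin^2\vartheta=1/(1+s)$. It satisfies $G(\infty)=1$, and $0\le G(s)\le\min(1,s/m^2)$ for $s\ge0$.

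Let $Q$ be given by Lemma 3 with $l$ poles, all at $-1$, and let $Q=1$ if $l=0$. Then $QG$ is a monic polynomial of degree $l+m$ divided by $(s+1)^{l+m}$. Replace this denominator by $\prod_{k=1}^{l+m}(s+a_k)$, with distinct $a_k\in(0,1)$ whose product is at least $1/2$. Since $(s+1)/(s+a_k)\le1/a_k$, the resulting symbol satisfies
$$|R(s)|\le4e^{-lg(1/H)}\min(1,s/m^2)\qquad(0\le s\le H).$$
Lemma 4(2) now gives a profile with
$$\text{number of knots}\le l+2m+1+m\log_+(H/m^2),\qquad \text{error}\le C_1m^{-1-\alpha}e^{-lg(1/H)},$$
where $C_1\ge1$.

*Step 4 (upper bounds):* Let $K=(2C_1)^{1/(1+\alpha)}$. If $B<A$, take $l=0$ and $m=\lceil KB\rceil$. The number of knots is at most $3m+2m\log(A/B)\le C\Psi$.

If $B\ge A$, take
$$m=\lceil KA\rceil,\qquad l=\Big\lceil\frac{(1+\alpha)\log(B/A)}{g(1/H)}\Big\rceil.$$
The number of knots is at most $(1+\alpha)\log(B/A)/g(1/H)+CA$.

In both cases the error is at most $\varepsilon/2$. Lemma 5, with $\eta=\varepsilon/2$ and small $h$, adds at most $N$ updates. This proves (14) and (15). ∎

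*Remark 3:* For fixed $H$, the leading term of (15) does not depend on $\alpha$. For $H\gg B^2$, by contrast, (14) forces order $\varepsilon^{-1/(1+\alpha)}\log(H/B^2)$ updates, however large the inputs are.

The next theorem keeps the periodic sampling of [1].

***Theorem 2:*** *Let $h>0$, $H\ge1$ and $\tau=qh$, where $q\ge N$ is an integer. Put*
$$\Phi(H)=\int_0^1g(a/H)\,da=(H+2)\operatorname{arsinh}(H^{-1/2})-\sqrt{1+H}.$$

*1) Every admissible input that updates only at multiples of $h$ has error at least $c\,(Hq^2)^{-1-\alpha}e^{-q\Phi(H)}$.*

*2) Under Assumption 1, there is a distributed controller that updates only at $0,h,\dots,(q-1)h$ and has error at most $20e^{2N}q\sqrt H\,e^{-q\Phi(H)}$.*

*Proof:* Since $g$ is increasing and $g(1/H)<2$,
$$q\Phi\le\sum_{k=1}^q g\big(k/(qH)\big)\le q\Phi+2.$$

*Step 1:* The $a_k$ are distinct elements of $\{1/q,\dots,q/q\}$, and there are at most $3Hq$ updates. Take $S=H/(1+1/q)^2$. Then $\log(H/S)\ge1/q$, and
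$$\sum_kg(a_k/S)\le(1+1/q)(q\Phi+2)\le q\Phi+6.$$
Part 1 follows from (11).

*Step 2:* Use the symbol $\tilde Q$ with $a_k=k/q$ for $1\le k\le q-N+1$, and no late knots. Here $\Sigma\ge q\Phi-2N$ and $w_k^{-1}\le\sqrt{2qH/k}$. By (6) and Lemma 4(1) with $D=H$, the error is at most $6q\sqrt H/\sinh\Sigma$.

If $\Sigma\ge1$, this is at most $18q\sqrt He^{-\Sigma}$. The first knot corresponds to the time $(N-1)h$, so Lemma 5 with small $\eta$ gives part 2. If $\Sigma<1$, the zero input already satisfies the claimed bound. ∎

*Remark 4:* We have $\Phi(H)\sim4/(3\sqrt H)$ as $H\to\infty$. For $H=q^\theta$ with $\theta\ge0$, the best error therefore decays faster than every power of $q$ exactly when $\theta<2$. Such accuracy can be held until time $q^{3-\eta}h$ for any small $\eta>0$, but not until $q^3h$.

The last theorem measures the transient needed to exploit the memory.

***Theorem 3:*** *Fix $H>0$ and put*
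$$\omega=\frac2\pi\arcsin\frac1{\sqrt{1+H}},\qquad \kappa=\frac\omega{1-\omega}.$$
*For each $\eta\in(0,\kappa)$ there are $c,C>0$, depending only on $\alpha,H,\eta$, with the following properties.*

*1) For $n\ge1$, every admissible input with at most $n$ updates and overshoot at most $M$ has error at least $c\,n^{-1-\alpha}M^{-\kappa-\eta}$.*

*2) Let Assumption 1 hold, $M\ge C$ and $n\ge C\log M$. Some distributed controller with at most $n+N$ updates and overshoot at most $M$ has error at most $C\,n^{-1-\alpha}M^{-\kappa+\eta}$.*

*Proof:*

*Step 1 (lower bound):* By Lemma 1(2), choose $S<H$ close to $H$ and then $\rho$ small, so that $\Omega=\Omega(S,\rho)$ satisfies $\Omega/(1-\Omega)\le\kappa+\eta$. Take $S'$ and $\delta$ from Lemma 6, and put $\Omega'=\Omega(S',\rho)\le\Omega$.

Since $M\ge1$, formula (5) gives $|R|\le C_\rho M$ on $\partial E_\rho$, with $C_\rho\ge1$. Lemma 1(2) and (10) yield
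$$0=\log|R(\infty)|\le\Omega'\log(C_\rho M)+(1-\Omega')\log\delta+6.$$
Hence $\delta\ge cM^{-\kappa-\eta}$. As $\delta\le C\varepsilon n^{1+\alpha}$, part 1 follows.

*Step 2 (choice of poles):* Put $\beta=(1+H)^{-1/2}$ and fix $U>0$. For an integer $r\ge1$, set
$$\ell=U/r,\qquad V=\frac{\pi^2}{2\ell},\qquad w_k=\frac\beta{\cosh((k-\frac12)\ell)}\quad(1\le k\le r).$$
These correspond to distinct $a_k=Hw_k^2/(1-w_k^2)\in(0,1)$. For $j\ne k$,
$$\frac{w_k+w_j}{|w_k-w_j|}=\coth\frac{|k-j|\ell}2\,\coth\frac{|k-(1-j)|\ell}2.$$
The integers $j$ and $1-j$ occurring here are all distinct and differ from $k$. Each positive distance from $k$ therefore occurs at most twice, and
$$\prod_{j\ne k}\frac{w_k+w_j}{|w_k-w_j|}\le\exp\Big(\frac2\ell\int_0^\infty\log\coth\frac y2\,dy\Big)=e^V. \tag{17}$$

As $r\to\infty$, Riemann sums give $\Sigma=(\omega_U+o(1))V$, where
$$\omega_U=\frac4{\pi^2}\int_0^U\operatorname{artanh}\frac\beta{\cosh y}\,dy.$$
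Over $[0,\infty)$ the integral equals $\frac\pi2\arcsin\beta$, as differentiation in $\beta$ shows. Thus $\omega_U\uparrow\omega$ as $U\to\infty$.

*Step 3 (upper bound):* Define $\omega'<\omega$ by $\omega'/(1-\omega')=\kappa-\eta$, and fix $U$ with $\omega_U>\omega'$. Note that $\sum w_k^{-1}=O(r)$. By (6), (7) and (17), for all large $r$,
$$|\tilde Q(s)|\le e^{-\omega'V}s/H\ \text{ on }[0,H],\qquad 1+\sum_k|b_k|\le\tfrac12e^{(1-\omega')V}.$$
The quantity $1+\sum|b_k|$ bounds the overshoot, whatever late knots are added.

For large $M$, take the largest $r$ with $e^{(1-\omega')V}\le M$. Then $r=O(\log M)$ and $e^{-\omega'V}\le CM^{-\kappa+\eta}$. Apply Lemma 4(2) with $D=H$ and $m=n-r-1\ge n/2$. Lemma 5 with a small tolerance completes the proof. ∎

*Remark 5:* Under the conditions of [1, Theorem 1], the law (9) has bounded inputs and bounded sampled states. The estimate in (12), with exponent $\alpha$ in place of $1-\alpha$, also bounds the states between samples. The overshoot of this closed loop is thus bounded independently of the deadline. By Theorem 3(1), its error on $[qh,(1+H)qh]$ is at least $c\,q^{-1-\alpha}$, with $c$ independent of $q$. For fixed $H\ge1$, Theorem 2 replaces this by an exponentially small error, using the same sampling period and the same measured quantities.

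## 4 Illustrative Example

The numbers in this section are evaluations of the formulas above, not simulations. The three exponents do not depend on $\alpha$.

| $H$ | Free timing, $g(1/H)$ | Periodic sampling, $\Phi(H)$ | Overshoot, $\kappa$ |
|---|---|---|---|
| 1 | 1.763 | 1.230 | 1 |
| 3 | 1.099 | 0.747 | 1/2 |
| 99 | 0.201 | 0.134 | 0.068 |

For $H=1$, each freely timed update asymptotically divides the best error by $3+2\sqrt2\approx5.83$. Each periodic sample before the deadline divides it by about $3.42$.

Consider the five-agent network of [1], with $\alpha=0.9$, $h=0.85$ s and $x(0)=[4.5,5,6,1.5,-1]^{\mathrm T}$, so that $\Delta(0)=7$. Take $q=16$ and $H=1$. The controller of Theorem 2 runs (9) for four periods and then applies $u_i=\xi_iv$. For $k=1,\dots,12$, the signal $v$ jumps at time $(16-k)h$ by $\Gamma(1+\alpha)b_k(kh)^{-\alpha}$, where $b_k$ is given by (7) with $a_k=k/16$.

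Here $\Sigma\approx13.690$ and $\sum w_k^{-1}\approx25.76$. By (6) and Lemma 4(1), the profile has error below $1.1\times10^{-4}$. For sufficiently small $\gamma$,
$$\Delta(t)<8\times10^{-4}\qquad\text{for all }t\in[13.6,\,27.2]\text{ s},$$
with no sampling and no updates in that interval.

The coefficients are large, for instance $|b_9|\approx9\times10^6$. The example shows what is attainable in the model and is not a recommended tuning.

## 5 Conclusion

For fractional-order integrator agents with unconstrained inputs, we have determined the order of the number of updates needed to hold a small disagreement on a window at least as long as the approach phase. Under periodic sampling, using the memory gives exponential accuracy with an exactly known exponent, whereas the cancelling law of [1] gives at best algebraic accuracy. On a fixed window, any improvement on the order $n^{-1-\alpha}$ requires a growing overshoot.

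Two finer questions remain open: the leading constant in (14) when $B/A$ stays bounded, and the exact trade-off when $\log M$ is comparable to $n$.

## References

[1] X. Li, C. Wen and X.-K. Liu. Sampled-data control based consensus of fractional-order multi-agent systems. arXiv:2004.00860, 2020.

[2] Y. Cao, Y. Li, W. Ren and Y. Chen. Distributed coordination of networked fractional-order systems. *IEEE Trans. Syst., Man, Cybern. B*, 40, 2010.

[3] Z. Yu, H. Jiang, C. Hu and J. Yu. Necessary and sufficient conditions for consensus of fractional-order multiagent systems via sampled-data control. *IEEE Trans. Cybern.*, 47, 2017.

[4] P. Sopasakis. Sampled-data optimal control of linear fractional-order systems. arXiv:2609.12961, 2026.

[5] Q. Lü and E. Zuazua. On the lack of controllability of fractional in time ODE and PDE. *Math. Control Signals Systems*, 28, 2016.

[6] N. D. Cong, H. T. Tuan and H. Trinh. On asymptotic properties of solutions to fractional differential equations. arXiv:1810.12520, 2018.

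[7] C. Bucur. Local density of Caputo-stationary functions in the space of smooth functions. arXiv:1506.07004, 2015.

[8] A. Rüland and M. Salo. Quantitative approximation properties for the fractional heat equation. arXiv:1708.06300, 2017.

[9] P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.

[10] T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

[11] D. J. Newman. Rational approximation to $|x|$. *Michigan Math. J.*, 11, 1964.

[12] S. Sundaram and C. N. Hadjicostis. Finite-time distributed consensus in graphs with time-invariant topologies. *Proc. American Control Conference*, 2007.

[13] I. Podlubny. *Fractional Differential Equations*. Academic Press, 1999.
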